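# The Price of a Short Header in the Social Query Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Social Query Model of Banerjee and Basu, one routing policy is optimal for all nodes at once. The model lets a node that has declined a query answer it on a later visit, and optimal routes exploit this by cycling forever. We ask what survives if a node that is asked twice gives the same reply. Nodes keep no record of the query, which travels as a single copy with a rewritable $b$-bit header. Consider directed $n$-node networks in which all nodes have the same probability of answering correctly. We prove that, whenever $2^b\ge \ln^7 n$, the best common randomized policy loses a worst-case factor $\Theta(1+\log n/b)$ against each source's own best route. The lower bound holds for every $b\ge1$, and with no header the loss is $\Omega(\sqrt n)$. If correctness may vary arbitrarily between nodes, the loss is $\Omega(n)$ unless $b\ge\log_2 n-O(1)$. The upper bound is an existence result. It rests on a theorem of independent interest: every connected Eulerian digraph has a lift with polylogarithmically many copies of each vertex, constant load, and logarithmic resistance between designated copies.

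## 1. INTRODUCTION

The Social Query Model (SQM) [1] describes a question passed from person to person. Each recipient answers with a probability given by its expertise and otherwise forwards the question over an unreliable link. The central theorem of [1] is that no conflict of interest arises: a single table of next hops maximizes every node's chance of a correct answer.

The recursion behind that theorem draws a node's decision to answer afresh at every visit. Proposition 3 of [1] shows that the resulting routes end by circling a fixed cycle, so the same people are asked until one of them answers. This can matter a great deal. Take a star with perfect links, correct answers, a center of expertise $0$, and $m$ leaves of expertise $1/m$. The SQM credits a policy that shuttles between the center and one leaf with success probability $1$. If a leaf either knows the answer or does not, that policy succeeds with probability $1/m$, whereas a tour of all leaves succeeds with probability above $1/2$.

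Once ignorance persists, a good route depends on where the query has been, and hence on where it started. A header of $O(\log n)$ bits restores exact optimality, because it can hold the source and a step counter. This paper asks how much shorter the header can be if one policy is still to be nearly optimal for every source.

For networks with a common correctness probability, we determine the answer up to constant factors for every header length $b\geq 7\log_2\ln n$. The loss is $\Theta(1+\log n/b)$. Thus $O(\log\log n)$ bits, far too few to name the source or a single visited node, give every source an $\Omega(\log\log n/\log n)$ fraction of its optimum. A constant fraction requires $\Omega(\log n)$ bits. The upper bound allows arbitrary directed networks, expertise levels and response rates, while the lower bound holds for one source in a tree.

Section 2 defines the model and states the main theorem. Section 3 constructs the policy, and Section 4 gives the lower bounds. Section 5 covers an application and earlier work, and Section 6 lists what remains open. All proofs are in the Appendix.

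## 2. THE PERSISTENT QUERY MODEL

A network is a digraph without loops, with the parameters of [1].

(i) **Expertise**: Before the query starts, each node $v$ is independently declared *willing* with probability $e_v$. This decision is never redrawn. The query stops at the first willing node it reaches, which may be the source.

(ii) **Correctness**: An answer from $v$ is correct with probability $w_v$.

(iii) **Response Rate**: Each forward along an arc $uv$ is accepted independently with probability $r_{uv}$. Otherwise the query is lost.

Persistence in (i) is the only change to the network model. Policies are extended by a header.

**Definition 1** In a *$k$-label policy* $\Pi$, the query carries one of $k$ labels, and each source chooses an initial label. An unwilling node either drops the query or forwards it to one out-neighbor with a new label. The choice is drawn from a distribution that depends only on the node and the current label. A pair (node, label) is a *state*.

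A $b$-bit header gives $k=2^b$, and the policies of [1] have $k=1$. Let $P_\Pi(s)$ be the probability that a query from $s$ is answered correctly under $\Pi$.

Let $P^*_s$ be the supremum of that probability over all walks from $s$. While the query survives, its history reveals only that nobody has answered. Any history-dependent strategy is therefore a mixture of walks and achieves at most $P^*_s$. Erasing loops between consecutive first visits does no harm, so $P_s^*$ is attained by a walk of at most $n^2$ steps.

**Definition 2** The *loss* of $\Pi$ is the maximum of $P^*_s/P_\Pi(s)$ over sources with $P^*_s>0$. Let $\rho(n,k)$ be the supremum, over networks with at most $n$ nodes and all $w_v$ equal, of the infimum of the loss over $k$-label policies.

A policy of loss $\rho$ is an approximate *social policy* in the sense of [1]: no coalition can raise any node's payoff by more than a factor $\rho$.

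**Theorem 1** *For $n\ge3$ and $k\ge\ln^7 n$,*
$$\rho(n,k)=\Theta\!\left(1+\frac{\log n}{\log k}\right),$$
*with absolute implied constants.*

The experiments in [1] use a common correctness probability. If all $w_v$ lie in $[w_{\min},w_{\max}]$, our upper bound holds with an extra factor $w_{\max}/w_{\min}$, since every payoff lies between those for the two constant values. Some such restriction is necessary.

**Proposition 1** *For every $m\ge2$ there is a network with $2m+1$ nodes and $w_v\in\{0,1\}$ on which every policy with fewer than $m$ labels has loss at least $m/6$.*

Apart from this proposition, we scale the common value of $w_v$ to $1$.

## 3. ANALYSIS AND CONSTRUCTION

We first imitate one walk with few labels, and then let all sources share a small supply of walks. Throughout, fix integers $n,K\ge2$ and put
$$L=\lfloor\log_K n\rfloor+1,\qquad J=\lceil\log_{4/3}n\rceil .$$

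### 3.1 Imitating One Walk

A *flow graph* is a finite strongly connected digraph with positive arc weights, in which the weight entering each vertex $x$ equals the weight $\mu(x)$ leaving it. A single vertex is allowed. Its random walk chooses outgoing arcs in proportion to their weights, and $\mu$ is stationary. For a nonempty vertex set $B$, define the *resistance*
$$\mathcal R(x,B)=\frac{1}{\mu(x)\,\Pr_x[\text{reach } B \text{ before returning to } x]}\qquad(x\notin B),$$
and set $\mathcal R(x,B)=0$ for $x\in B$. To *glue* two flow graphs is to identify one vertex of each. We use three standard facts.

**Lemma 1** *(a) If $B\subseteq A$, then $\mathcal R(x,B)\le\mathcal R(x,A)+\max_{a\in A}\mathcal R(a,B)$.*

*(b) The function $\mathcal R(x,y)=\mathcal R(x,\{y\})$ is a metric.*

*(c) Gluing does not change the resistance between two vertices of the same constituent.*

A *lift* of a digraph $H$ is a flow graph whose vertices and arcs map to those of $H$, respecting endpoints. The preimages of a vertex are its *copies*. The *load* of an arc is the total weight of its preimages. Copies will become labels, and load will measure the extra risk of losing the query. Eulerian digraphs may have parallel arcs.

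Keeping all visits of a tour distinct gives resistance $1$ but may need many copies. Merging all visits needs one copy but may give resistance of order $n$. The next lemma handles vertices that are joined by many disjoint paths, where we can add a cheap overlay that ties them together.

**Lemma 2** *Let $H$ be an Eulerian digraph with at most $n$ vertices, and let $\lambda>0$. Let $X$ be a nonempty vertex set such that every cut separating two vertices of $X$ has at least $\lambda$ arcs in each direction. Then $H$ has a lift $O$ with the following properties.*

1. *Each $x\in X$ has a distinguished copy, its terminal. Every vertex has at most $2J$ non-terminal copies.*
2. *Every arc has load at most $2J^2/\lambda$.*
3. *There is a terminal $c$ with $\mathcal R(x,c)\le1$ for all terminals $x$. This holds in every flow graph that contains $O$ and has no further arcs at the non-terminal vertices of $O$.*

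Where connectivity is low, few passages cross each cut, so we can afford to keep them distinct. Combining the two cases recursively gives our main tool.

**Theorem 2** *Let $H$ be a connected Eulerian digraph without loops, with at most $n$ vertices and a root $o$. Then $H$ has a lift with at most $8K^2L^2J^2$ copies of each vertex and load at most $2$ on each arc. Moreover, there is a copy $\tilde o$ of $o$ such that every vertex has a copy $y$ with $\mathcal R(y,\tilde o)\le5L$.*

**Corollary 1** *Let $Q$ be a finite walk in a network with at most $n$ nodes. There is a Markov chain with at most $8K^2L^2J^2+1$ states at each node of $Q$, and none elsewhere, that starts at the first node of $Q$ and almost surely terminates at the last. It moves along arcs of $Q$, using each in expectation at most twice as often as $Q$ does. It visits each node of $Q$ with probability at least $1/(6L)$.*

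### 3.2 One Policy for All Sources

For a walk $W=(v_0,v_1,\dots)$, let $r(W,t)$ be the product of the response rates of its first $t$ arcs. Its success probability is
$$\operatorname{val}(W)=\mathbb E\,\max\{r(W,t): v_t\text{ is willing}\},\tag{3.1}$$
where $\max\emptyset=0$. In particular, $P_u^*\ge e_u$ and $P^*_u\ge r_{uv}P^*_v$.

Delete the nodes with $P^*_v=0$ and the arcs with $r_{uv}=0$, which optimal walks do not need. Define nonnegative *lengths* and *prizes* by
$$\ell(uv)=\ln\frac{P^*_u}{r_{uv}P^*_v},\qquad p_v=\frac{e_v}{P^*_v}.$$
Write $\ell(W)$ for the total length of $W$, and $p(W)$ for the total prize of its distinct nodes. By telescoping,
$$r(W,t)\,P^*_{v_t}=P^*_{v_0}\exp\bigl(-\ell(v_0,\dots,v_t)\bigr).\tag{3.2}$$
For each $s$, fix a finite optimal walk from $s$, and let $W_s$ be its longest prefix of length at most $1$.

**Lemma 3** *We have $p(W_s)\ge1/2$. For every prefix $(v_0,\dots,v_t)$ of $W_s$,*
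$$p(v_0,\dots,v_{t-1})\ge\tfrac12\,\ell(v_0,\dots,v_t).$$

A node may lie on all of the walks $W_s$, so they cannot each have their own labels. However, a query that reaches a crowded node may switch to that node's walk, and Lemma 3 says that the distance already traveled has paid for itself. The following lemma selects the switching points, which we call *relays*.

**Lemma 4** *Let $\Delta=2K(1+\ln n)$. For every node set $S$ there is a node set $S'$ with $|S'|\le|S|/K$ and the following property. If each $W_s$ with $s\in S$ is cut just before its first visit to $S'$, then every node lies on at most $\Delta$ of the resulting walks.*

After $L$ applications of Lemma 4, no relays remain. One might expect to pay a factor $L$ for the switches and another factor $L$ for Corollary 1. In fact we pay only once: if several stages of a route contain the same node, each gives an independent chance of visiting it.

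**Theorem 3** *Every network with at most $n$ nodes and a common correctness probability has a policy $\Pi$ with $O(K^3\log^6n)$ labels such that*
$$P_\Pi(s)\ge \frac{P^*_s}{5000\,L}\qquad\text{for every source } s.$$

## 4. LOWER BOUNDS

A node with many more children than there are labels cannot keep track of which children it has tried. In a deep tree, the resulting waste accumulates over the levels.

**Theorem 4** *(a) For all $k,h\ge1$, there is a tree with at most $2\,(4k(k+1))^h$ nodes on which every $k$-label policy has loss at least $h/288$.*

*(b) For all $h\geq 1$, there is a tree with $h^2+1$ nodes on which every $1$-label policy has loss at least $h/40$.*

*Both trees have symmetric response rates and $w_v=1$, and the loss occurs at the root.*

Hence $\rho(n,k)=\Omega(1+\log n/\log(k+1))$ for all $k\ge1$, and $\rho(n,1)=\Omega(\sqrt n)$.

In directed networks, these orders of growth persist even if a node may see who sent it the query. Split each node into an entry and an exit joined by a perfect link, give the exit the expertise, and start at the root's entry. An exit always hears from its own entry, so a policy on the new network induces a $k$-label policy on the tree.

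## 5. APPLICATIONS AND RELATED WORK

Theorem 2 also applies to patrolling. Suppose a digraph with nonnegative arc lengths has a closed walk of length $T$ through all its vertices. Lift the Eulerian digraph formed by this walk, and designate the copies given by the theorem. An excursion from a copy $x$ has expected length at most $2T/\mu(x)$, and on average $\mu(x)\mathcal R(x,y)$ excursions are needed to reach $y$. By Wald's identity, a random walker with $O(K^2\log^4n)$ memory states therefore travels between any two designated copies in expected length at most $20LT$.

Choosing one source's best route in our model is a variant of discounted-reward TSP, which Blum et al. [2] introduced to treat one-time rewards in Markov decision processes. They compute approximately optimal walks without restricting memory. Zahavy et al. [17] study local policies for that problem, restricting what the agent sees of the remaining rewards. Prajapat et al. [15] show that Markov policies are optimal for deterministic submodular MDPs with a fixed start, provided the state includes the time. In our setting, that is the exact solution with $O(\log n)$ bits. Rohwedder and Zenklusen [16] study compactly represented policies for submodular MDPs, and Dimitrova et al. [7] study bounded memory for regenerating rewards. We know of no earlier tight trade-off for one-time rewards with too few bits for a step counter, even for a single source.

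Lifts were introduced to speed up mixing by Diaconis, Holmes and Neal [6] and Chen, Lovász and Pak [5]. Borkar and Miclo [3] study the fastest unlifted chains for reaching a random target. The slowness of memoryless chains on paths, which underlies Theorem 4(b), is well known; see, for example, [4].

Our proofs borrow several ideas. The repeated thinning in Lemma 2 follows the asymmetric TSP algorithm of Frieze, Galbiati and Maffioli [9]. Our resistance is the reciprocal of the capacity of a non-reversible chain [10]. The lengths in Section 3.2 come from the usual reweighting by a potential, and the prices in Lemma 4 from the fixed-point argument for market equilibria. Theorem 4 adapts the cut-set method of Nash-Williams [14] to chains with hidden labels.

## 6. CONCLUSIONS AND FUTURE WORK

With persistent expertise and a common correctness probability, the social policy of [1] survives in approximate form. Its worst-case loss is $\Theta(1+\log n/b)$ for all $b\ge7\log_2\ln n$.

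Two questions remain. First, we have not determined $\rho(n,k)$ for $k<\ln^7n$. In particular, we do not know whether a constant number of bits gives polylogarithmic loss in directed networks. Second, our construction starts from optimal walks and uses a fixed-point theorem. We do not give an efficient or distributed algorithm for finding the policy.

## APPENDIX

Besides Brouwer's fixed point theorem, we use three classical results.

- **Splitting off** [8, 12]. For every arc $uv$ of an Eulerian digraph, there is an arc $vw$ such that replacing both by $uw$ preserves the arc-connectivity between every ordered pair of vertices other than $v$.
- **Cut trees** [11]. Every connected undirected multigraph has a tree on its vertex set with the following property. Each tree edge defines a cut, by the two sides of the tree, and for any two vertices some edge on the tree path between them defines a minimum cut separating them.
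- **Greedy covering** [13]. If a family of at most $n$ sets has a fractional hitting set of weight $\tau$, it has a hitting set of size at most $(1+\ln n)\tau$.

A *loop erasure* of a walk is a simple path with the same endpoints, obtained by deleting closed subwalks. The deleted arcs have equal in-degree and out-degree at every vertex. The *ring* of a closed walk is its lift to a directed cycle with unit weights and one vertex per step. The ring of a walk with no steps is a single vertex. Resistances in a ring are at most $1$.

### Proof of Theorem 1

The lower bound follows from Theorem 4(a) and $\rho\ge1$.

For the upper bound, $k\ge\ln^7n$ gives $\ln^6n\le k^{6/7}$. For a small absolute constant $c>0$, Theorem 3 with $K=\lfloor ck^{1/21}\rfloor$ therefore uses at most $k$ labels. If $K\ge2$, then $L=O(1+\log n/\log k)$, as required.

If $K<2$, then $k$ and $n$ are bounded, and it suffices to show $\rho(n,1)\le n$. Let $r^*(s,v)$ be the largest survival probability of a path from $s$ to $v$. By (3.1), $P_s^*\le n\max_v r^*(s,v)e_v$. A shortest-path forest for the lengths $-\ln r_{uv}$, with terminal costs $-\ln e_v$, achieves at least $\max_v r^*(s,v)e_v$ from every $s$. □

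### Proof of Proposition 1

Take sources $s_1,\dots,s_m$ with $e=1-1/m$ and $w=0$, experts $t_1,\dots,t_m$ with $e=1/m$ and $w=1$, and a hub $z$ with $e=0$. Include all arcs $s_it_j$, $t_jz$ and $zs_i$, with response rate $1$. The walk that visits all experts and always returns through $s_i$ shows $P^*_{s_i}\ge1/(2m)$.

For each label, the hub forwards to at most one source with probability above $1/2$. With fewer than $m$ labels, some $s_i$ is chosen with probability at most $1/2$ under every label. A query from $s_i$ leaves it with probability $1/m$. It then visits at most $2$ experts in expectation before meeting another source, and it survives that meeting with probability $1/m$. Hence $P_\Pi(s_i)\le\frac1m\left(\frac2m+\frac1m\right)=3/m^2$. □

### Proof of Lemma 1

(a) Let $g_B(x,y)$ be the expected number of visits to $y$ before reaching $B$, starting at $x$ and counting time $0$, divided by $\mu(y)$. Then $\mathcal R(x,B)=g_B(x,x)$. If $Z$ is the first vertex visited in $A$, the strong Markov property gives
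$$g_B(x,x)=g_A(x,x)+\mathbb E_x\, g_B(Z,x).$$
Let $g^*$ refer to the flow graph with all arcs reversed. Reversing paths gives $g_B(a,x)=g_B^*(x,a)$. Also $g^*_B(x,a)\le g^*_B(a,a)=g_B(a,a)$, since visits to $a$ begin only when $a$ is reached.

(b) The walk watched only on $\{x,y\}$ has stationary measure $(\mu(x),\mu(y))$. Its balance equation says $\mathcal R(x,y)=\mathcal R(y,x)$. For the triangle inequality, apply (a) with $B=\{z\}$ and $A=\{y,z\}$, and use $\mathcal R(x,A)\le\mathcal R(x,y)$.

(c) Excursions into the other constituent return to the glued vertex. They do not change escape probabilities from other vertices. At the glued vertex, they divide the escape probability by the same factor by which they multiply $\mu$. □

### Proof of Lemma 2

Create the terminals and put $A_0=X$. While $|A_j|\ge2$, perform the following round.

Split off all vertices outside $A_j$, discarding loops. This gives a $\lambda$-arc-connected Eulerian digraph $H_j$ on $A_j$, whose arcs represent arc-disjoint trails of $H$. Color $A_j$ red and blue uniformly at random. Let $d_a$ count the arcs entering $a$ from the opposite color, and call $a$ *good* if it is blue and $d_a\ge\lambda/2$. Its in-degree is at least $\lambda$, so by symmetry it is good with probability at least $1/4$. Fix a coloring with at least $|A_j|/4$ good vertices, and remove them to obtain $A_{j+1}$. This set contains all red vertices, of which there is at least one.

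Cut an Euler tour of $H_j$ at the head of every arc that joins different colors. Each piece runs from blue to red or from red to blue. Exactly $d_a$ pieces start at $a$, and exactly $d_a$ end there. Expand the pieces into trails of $H$.

Create two new layers, one for each kind of piece, with at most one copy of each vertex per layer. Lift each piece so that its two ends are terminals and all its interior occurrences lie in the layer for its kind. Give every lifted arc weight $2J/\lambda$. Weights are then balanced at all vertices.

The blue-to-red layer can be left only at a red terminal. A good terminal $a$ sends weight $d_a\cdot2J/\lambda\ge J$ into blue-to-red pieces. Therefore
$$\mathcal R(a,A_{j+1})\le1/J\qquad\text{for all }a\in A_j,$$
where nodes are identified with their terminals. Additional arcs at terminals do not affect this bound.

After at most $J$ rounds, one terminal $c$ remains. Every vertex of the lift can reach $c$, so the balanced graph is strongly connected. Lemma 1(a) gives $\mathcal R(x,c)\le1$. Each round adds at most two copies of each vertex and load at most $2J/\lambda$ to each arc. □

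### Proof of Theorem 2

Put $\lambda=2KLJ^2$. Let $H$ have $N\ge2$ vertices, the case $N=1$ being trivial. Since $H$ is Eulerian, every cut has equally many arcs in its two directions.

**Step 1: Cuts.** Take a cut tree of the underlying multigraph. Call a tree edge *light* if its cut has fewer than $\lambda$ arcs in each direction. Deleting the light edges partitions the vertices into *classes*, and each class satisfies the hypothesis of Lemma 2. Contracting the classes gives a tree $\mathcal T$.

Root $\mathcal T$ arbitrarily. Repeatedly mark a lowest class whose remaining subtree contains more than $N/K$ vertices, and discard that subtree. This marks classes $X_1,\dots,X_m$ with $1\le m\le K$. The vertex sets of the components of $\mathcal T-\{X_1,\dots,X_m\}$ are the *small parts*. Each has at most $N/K$ vertices.

A small part is attached to the rest of $\mathcal T$ by at most $m$ light edges. Every arc entering it crosses one of their cuts in the inward direction, so fewer than $K\lambda$ arcs enter it.

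Now root $\mathcal T$ at $X_1$, and let $F$ be the set of arcs in the cuts of the parent edges of $X_2,\dots,X_m$. Then $|F|<2K\lambda$, and no component of $H-F$ meets two marked classes.

**Step 2: Two trails.** Write an Euler tour of $H$ as a sequence from $o$ to $o$. Replace each maximal subwalk inside a small part by a loop erasure, obtaining a closed trail $E$. It contains every vertex of every marked class. Each vertex of a small part occurs in $E$ at most $K\lambda$ times. Every nontrivial component of $H-E$ is Eulerian and lies in a small part. It also meets $E$, because $H$ is connected.

Next, replace each maximal subwalk of $E$ that avoids $F$ by a loop erasure, obtaining a closed trail $C$ from $o$. Each vertex occurs in $C$ at most $|F|+1\le2K\lambda$ times. Regard $E-C$ as a digraph on the vertices of $E$. Each of its components is Eulerian, meets $C$, and meets at most one marked class.

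**Step 3: One block.** Take the ring of $C$, with its initial vertex as $\tilde o$. For each nontrivial component of $E-C$, take the ring of an Euler tour. If the component meets no marked class, glue its ring to the ring of $C$ at copies of a common vertex.

For each $i$, apply Lemma 2 to $X_i$ in $H$. Add the rings of the components that meet $X_i$, identifying every occurrence of each $x\in X_i$ on those rings with the terminal of $x$. Call the resulting flow graph $B_i$. From any other vertex of these rings, the walk moves deterministically to a terminal, so that vertex has resistance $1$ to the set of terminals.

By Lemma 1(a), every terminal or ring vertex of $B_i$ is within resistance $2$ of the terminal $c$. Any two of them are therefore within resistance $4$ of each other. One of them is a copy of a vertex of $C$, since every component of $E-C$ meets $C$. Glue $B_i$ to the ring of $C$ there.

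By Lemma 1(b,c), every vertex of $E$ now has a *designated* copy, a terminal or ring vertex, within resistance $5$ of $\tilde o$. The block has at most
$$2K\lambda+K\lambda+2JK\le4K\lambda$$
copies of each vertex. Its rings put load $1$ on each arc of $E$. Its overlays put load at most $2KJ^2/\lambda=1/L$ on each arc of $H$.

**Step 4: Recursion.** Root each nontrivial component of $H-E$ at a vertex of $E$, and apply the construction to it with the same parameters. Glue the root copy of the result to the designated copy of that vertex.

Calls at depth $d$ are vertex-disjoint and have between $2$ and $n/K^d$ vertices. Hence there are at most $L$ depths. Each vertex has at most $4K\lambda L=8K^2L^2J^2$ copies. Each arc belongs to the trail $E$ of exactly one call, so its load is at most $1+L\cdot(1/L)=2$. Every vertex lies on the trail $E$ of some call, and Lemma 1(b,c) gives it a copy within resistance $5L$ of $\tilde o$. □

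### Proof of Corollary 1

Close a loop erasure of $Q$ into a ring through a new vertex $\partial$. The deleted arcs, counted with multiplicity, form vertex-disjoint connected Eulerian digraphs, each meeting this path. Apply Theorem 2 to each, rooted on the path, and glue the results to the ring.

The required chain is one excursion from $\partial$, with $\partial$ itself omitted. Since $\mu(\partial)=1$, the expected number of uses of a lifted arc equals its weight. A copy $y$ is visited with probability $1/\mathcal R(\partial,y)$, and each node has a copy with $\mathcal R(\partial,y)\le5L+1\le6L$. □

### Proof of Lemma 3

Let $W=(v_0,\dots,v_T)$ be the chosen optimal walk, and let $t_v$ be the time of its first visit to $v$. Splitting the maximum in (3.1) at time $t\le T$ gives
$$P^*_s\le\sum_{v\in\{v_0,\dots,v_{t-1}\}}e_v\,r(W,t_v)+r(W,t)P^*_{v_t}.$$
Divide by $P^*_s$ and use (3.2) to obtain
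$$p(v_0,\dots,v_{t-1})\ge1-\exp\bigl(-\ell(v_0,\dots,v_t)\bigr).$$
The second claim follows because $1-\exp(-x)\ge x/2$ on $[0,1]$.

If $W_s\ne W$, apply the same inequality to the first prefix of length above $1$ to get $p(W_s)\ge1/2$. If $W_s=W$, bounding the whole maximum by a sum gives $p(W_s)\ge1$. □

### Proof of Lemma 4

List the distinct nodes of each $W_s$ in order of first visit. Given prices $y_v\in[0,2]$, let $a_{sv}$ be the total price of this list up to and including $v$. Put
$$x_{sv}=\min\{1,\max\{0,2-a_{sv}\}\},\qquad \Lambda_v=\sum_{s\in S}x_{sv},$$
with $x_{sv}=0$ if $v$ is not on $W_s$. The continuous map
$$y_v\mapsto\min\{2,\max\{0,y_v+\Lambda_v-\Delta\}\}$$
has a fixed point by Brouwer's theorem. At that point $y_v<2$, because $y_v=2$ would force $\Lambda_v=0$. Consequently $\Lambda_v\le\Delta$, with equality whenever $y_v>0$.

For each $s$, the nodes with $x_{sv}>0$ form an initial segment of total price below $2$. Thus
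$$\Delta\sum_vy_v=\sum_{s\in S}\sum_v y_vx_{sv}\le2|S|.$$

For each list of total price at least $1$, let $I_s$ be its shortest initial segment of price at least $1$. The prices form a fractional hitting set for these segments. Greedy covering gives a hitting set $S'$ of size at most $(1+\ln n)\,2|S|/\Delta=|S|/K$.

Any node $v$ that $W_s$ visits before meeting $S'$ has $a_{sv}<1$, and so $x_{sv}=1$. This includes the lists of total price below $1$. At most $\Lambda_v\le\Delta$ of the cut walks therefore contain $v$. □

### Proof of Theorem 3

**The policy.** Let $S_0$ be the set of all nodes, and obtain $S_{j+1}$ from $S_j$ by Lemma 4. Since $K^L>n$, the set $S_L$ is empty.

For $j<L$ and $u\in S_j$, the *stage-$j$ leg* from $u$ is $W_u$ up to and including its first visit to $S_{j+1}$. The leg's *body* omits that last node, the relay, and may be empty. If $W_u$ avoids $S_{j+1}$, the leg is *final*, and both leg and body are all of $W_u$.

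Replace each nonempty body by the chain of Corollary 1, using separate states for different legs. When the chain terminates, drop the query if the leg is final. Otherwise forward it to the relay and begin that relay's leg of the next stage, skipping empty bodies. Each node has at most
$$L\Delta(8K^2L^2J^2+1)=O(K^3\log^6n)$$
states, which we number to obtain labels. One more label will be added below.

The *planned route* from a state is the random walk followed when nobody is willing and no forward is lost. The success probability $U(y)$ from a state $y$ is the expectation of $\operatorname{val}$ on its planned route.

**Collecting prize.** Fix a source $s$ and follow its legs from stage $0$. Stop after the first leg that is final or brings the total length above $1$. These legs have total length at most $2$. By Lemma 3, the prizes of their bodies sum to at least $1/2$.

Let $m_v\le L$ be the number of these bodies that contain $v$. Scale the prizes down to values $0\le p'_v\le p_v$ that vanish when $m_v=0$ and satisfy $\sum_vm_vp'_v=1/2$. In particular, $\sum_vp'_v\le1/2$.

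Consider the planned route until these legs are completed. Its expected length is at most $4$, and it stays within $\ell$-distance $2$ of $s$. The chains for different bodies run independently, so it visits $v$ with probability at least
$$1-\left(1-\frac1{6L}\right)^{m_v}\ge\frac{m_v}{12L}.$$
The expected $p'$-prize of its distinct nodes is therefore at least $1/(24L)$.

**Finding a good state.** For a state $y$, let $\beta(y)$ be the expected $p'$-prize of the longest prefix of length at most $1$ of the planned route from $y$.

Divide the route above into windows. A new window begins at the first state whose length along the route from the start of the current window exceeds $1$. The expected number of windows is at most $1+4=5$. The route's prize is at most the sum of the windows' prizes. By the strong Markov property, some state $y$, at a node $u$ within distance $2$ of $s$, has
$$\beta(y)\ge\frac1{120L}.$$

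**From prize to success.** Let $W$ be a walk from $u$ of length at most $1$. Lower each expertise to $e'_v=p'_vP^*_v\le e_v$, which can only decrease (3.1). Since $\sum_ve'_v\le1/2$, node $v$ is then the only willing node with probability at least $e'_v/2$. Writing $t_v$ for the first visit to $v$ and using (3.2),
$$\operatorname{val}(W)\ge\frac12\sum_{v\in W}e'_v\,r(W,t_v)\ge\frac{P^*_u\,p'(W)}{2\exp(1)}.$$
Extending a walk does not decrease its value, so $U(y)\ge P^*_u\beta(y)/(2\exp(1))$. By (3.2), some path from $s$ to $u$ has survival probability at least $\exp(-2)P^*_s/P^*_u$. With $r^*$ as in the proof of Theorem 1,
$$r^*(s,u)\,U(y)\ge\frac{P^*_s}{240\exp(3)\,L}\ge\frac{P^*_s}{5000\,L}.\tag{A.1}$$

**Reaching that state.** Let $U_u$ be the largest value of $U$ over states at $u$, or $0$ if there are none. It does not depend on the source. Give each arc $uv$ length $-\ln r_{uv}$, join each $u$ with $U_u>0$ to a new sink by an arc of length $-\ln U_u$, and take a shortest-path tree directed toward the sink.

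All sources start with one new label, under which the query follows this tree. A node whose tree arc leads to the sink acts as it would in its best state. By (3.1), prefixing a walk with a path leaves a value of at least the path's survival probability times the walk's value. Hence $P_\Pi(s)\ge\max_ur^*(s,u)U_u$ for every $s$, and (A.1) completes the proof. □

### Proof of Theorem 4

**The networks.** In (a), take the complete $D$-ary tree of depth $h$, where $D=4k(k+1)$. For $v$ at depth $j\ge1$, put $\delta_v=1/(4hD^j)$. In (b), join $h$ paths of $h$ edges at a root, and put $\delta_v=1/(4h^2)$ for every other node.

The edge between $v$ and its parent has response rate $1-\delta_v$ in both directions. If there are $M$ nodes at depth $h$, called leaves, each has expertise $1/M$. All other nodes have expertise $0$.

In both trees $\sum_v\delta_v=1/4$. A depth-first tour from the root $s$ therefore survives with probability at least $1/2$. Some leaf is willing with probability at least $1/2$, so $P^*_s\ge1/4$.

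**A general estimate.** Fix a policy and an initial label. Run the query with losses but with nobody willing. It almost surely reaches a terminal state $\dagger$, meaning dropped or lost. Let $q_x$ be the probability that it visits leaf $x$. Then $P_\Pi(s)$ is at most the average of $q_x$ over the leaves.

A *trip* into $v$ begins when the parent of $v$ attempts to forward to $v$. It ends when the query returns to that parent or reaches $\dagger$. Let $f_v$ be the expected number of trips into $v$. The query is lost at most once, so $\sum_v\delta_vf_v\le1$.

For a leaf $x$ with root path $u_0,\dots,u_h=x$, put $F_x=\sum_{j=1}^hf_{u_j}$. In both trees, the fraction of leaves below $v$ is $4h\delta_v$. The average of $F_x$ is therefore at most $4h$.

Fix $x$. Let $\phi(y)$ be the probability of visiting $x$ from state $y$, so that $\phi=1$ at $x$ and $\phi(\dagger)=0$. Watch the query only when it is on the root path or at $\dagger$. The successive values $Z_t$ of $\phi$ form a supermartingale in $[0,1]$ that starts at $q_x$ and ends at $0$. Summing the identity
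$$(Z_{t+1}-Z_t)^2=Z_{t+1}^2-Z_t^2+2Z_t(Z_t-Z_{t+1})$$
and taking conditional expectations gives $\mathbb E\sum_t(Z_{t+1}-Z_t)^2\le2q_x$. Let $\mathcal Q_j$ be the contribution of the watched steps that start at $u_{j-1}$. Then
$$\sum_{j=1}^h\mathcal Q_j\le2q_x.\tag{A.2}$$

For a trip into $u_j$, let $a$ be the state from which it departs, $b$ the next state, and $c$ the state in which it ends. Both $b$ and $c$ may be $\dagger$. If $x$ is ever visited, exactly one such trip contains the last visit. By the strong Markov property at the times of $b$ and $c$,
$$q_x=\mathbb E\sum_{\text{trips}}\bigl(\phi(b)-\phi(c)\bigr)=\mathbb E\sum_{\text{trips}}\bigl(\phi(b)-\phi(a)\bigr)+\mathbb E\sum_{\text{trips}}\bigl(\phi(a)-\phi(c)\bigr).\tag{A.3}$$
Let $\mathcal Q'_j$ be the part of $\mathcal Q_j$ due to attempts to forward to $u_j$. By Cauchy–Schwarz, the first term on the right is at most $(f_{u_j}\mathcal Q'_j)^{1/2}$.

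**Part (a).** Let $f_v(\sigma,\tau)$ be the expected number of trips into $v$ that depart from label $\sigma$ and end with label $\tau$, where $\tau=\dagger$ is allowed. At each internal node, and for each of the $k(k+1)$ pairs $(\sigma,\tau)$, declare one child that maximizes $f_v(\sigma,\tau)$ to be *special*. This choice does not depend on $x$.

Suppose $u_j$ is not special. For each pair $(\sigma,\tau)$, some sibling of $u_j$ has at least as many expected trips of that type. A whole trip into a sibling is a single watched step. Hence
$$\mathbb E\sum_{\text{trips into }u_j}\bigl(\phi(a)-\phi(c)\bigr)^2\le\mathcal Q_j-\mathcal Q'_j.$$
Applying Cauchy–Schwarz to the second term of (A.3) as well gives $q_x\le(2f_{u_j}\mathcal Q_j)^{1/2}$.

If at least $h/2$ of $u_1,\dots,u_h$ are not special, sum this inequality over them. By (A.2),
$$\frac h2\,q_x\le(4F_xq_x)^{1/2},\qquad\text{so}\qquad q_x\le\frac{16F_x}{h^2}.$$
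At most a quarter of any node's children are special. By Hoeffding's inequality, the remaining leaves form a fraction at most $\exp(-h/8)\le8/h$. Averaging gives $P_\Pi(s)\le64/h+8/h=72/h$, so the loss is at least $h/288$.

**Part (b).** With one label, $c=a$ unless the trip ends at $\dagger$. The second term of (A.3) is therefore at most the probability $d_x$ that some trip into $u_1$ ends at $\dagger$. These events are disjoint for different leaves, so $\sum_xd_x\le1$.

Summing (A.3) over $j$ and using (A.2) gives
$$q_x\le\frac{(2F_xq_x)^{1/2}}h+d_x\le\frac{q_x}2+\frac{F_x}{h^2}+d_x.$$
Averaging over the $h$ leaves gives $P_\Pi(s)\le8/h+2/h=10/h$, so the loss is at least $h/40$. □
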